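# Statistical Rounding Error Analysis for Random Matrix Products under Actual Round-to-Nearest Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known formulas for the expectation and variance of the rounding error of a random inner product rest on probabilistic models of the individual errors. IEEE round to nearest does not obey these models. In this paper we remove the model, so that only the data are random. We determine the expectation, the variance and the limit distribution of the error as the dimension $n$ grows and the unit roundoff $u$ shrinks. For products with nonzero mean, the error is asymptotically Gaussian up to $n$ of order $u^{-1}$. It has an explicit bias, and its variance coefficient oscillates in $\log_2 n$. For symmetric data, the limit is a Gaussian scale mixture throughout the range $1\ll n\ll u^{-2}$, and the exponent of this range is optimal. Neither variance constant in the inner product theorem of Fang and Chen is the true one. For uniform data on $(0,1)$, their mean square error can be too small by an unbounded factor even though $nu\to0$.

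**Index Terms.** Floating-point arithmetic, inner products, limit theorems, random matrices, round to nearest.

## I. Introduction

Rounding error analysis tells us how much precision a computation needs. For an inner product of dimension $n$, the classical backward error bound is about $nu$ [1]. It covers every input, and so it says little about long vectors in low precision.

Probabilistic analysis obtains smaller bounds by treating the individual errors as random variables of mean zero. Higham and Mary [2] obtained bounds proportional to $\sqrt n\,u$ in this way, and sharpened them for random data in [3]. Ipsen and Zhou [4] treated forward errors of inner products, and Hallman and Ipsen [5] treated general summation orders. Connolly, Higham and Mary [6] proved that stochastic rounding has the required mean independence. Round to nearest (RTN) does not have it, and stagnation is a well-documented consequence [2], [7].

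When the inputs are random, as channel matrices are in wireless communications, one wants the actual moments of the error. Fang and Chen [8] assumed independent relative errors with the density derived in [9], whose variance is $u^2/6$. Write $\mu=\mathbb E(x_1y_1)$ and $\tau=\mathbb E(x_1^2y_1^2)$. To leading order, their Theorem 1 says that the error $\Delta s$ of $s=\mathbf x^T\mathbf y$ satisfies

$$
\mathbb E(\Delta s)=0,\qquad \mathbb V(\Delta s)\approx \frac{\tau}{12}n^2u^2+\frac{\mu^2}{18}n^3u^2. \tag{1}
$$

Sao et al. [10] recently gave an exact mean square error (MSE) recurrence for every summation tree under conditionally unbiased rounding. For RTN, they use its leading term as an empirical approximation with a fitted coefficient. Jeendgar, Flint and Anzt [11] treat RTN exactly for summands with random signs, by a dynamic program over all accumulator values. This evaluates the MSE of a given instance, but does not give its dependence on $n$ and $u$. We know of no earlier determination of the true counterpart of (1) under RTN.

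We determine that counterpart here. Our contributions are the following.

- **Sharp moments without an error model.** We find the variance up to a factor $1+o(1)$, and the expectation up to a vanishing fraction of the standard deviation. The constant $1/18$ in (1) becomes a function oscillating between $1/21$ and $49/729$. The constant $1/12$ becomes a function within $0.2\%$ of $1/(16\ln2)$.
- **Limit distributions up to the stagnation scale.** The results allow $n\asymp u^{-1}$ for nonzero mean and $n=o(u^{-2})$ for symmetric data. Beyond these scales, we prove that the computed sum is negligible compared with the exact one.
- **Bias and matrix products.** We compute the bias for uniform data and show when it dominates the MSE. In a matrix product, the bias adds a rank-one term to the diagonal autocorrelation matrix of [8].

Several ingredients are classical. These include the asymptotic uniformity of a single rounding error (see Janson [12]) and the relative error variance $u^2/(8\ln2)$ for logarithmically distributed significands [13]. Mixed Gaussian limits occur for diffusions observed on a fixed grid [14]. We also borrow the scale function and Tanaka's convexity argument from diffusion theory [15], and the energy inequality of Garsia [16]. The difficulty here is that every error feeds back into an accumulator whose grid changes at each power of two. Near those points, even symmetric data are rounded with a bias.

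*Organization:* Section II specifies the arithmetic and the data. Section III states the general results, and Section IV specializes them to uniform entries. Section V compares them with earlier formulas, and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $\mathbb E$ and $\mathbb V$ denote expectation and variance, and $\mathbb E(Y;A)=\mathbb E(Y1_A)$. Limits are taken along arbitrary sequences with $n\to\infty$ and $u\to0$, with the law of the data fixed. Inequalities in asymptotic arguments hold far enough along the sequence. Positive constants $c,C$ may change from line to line. They depend only on the law of the data and, in Theorem 1, on $\theta$. We write $o_2(a)$ for a random variable of $L^2$ norm $o(a)$, $\Rightarrow$ for weak convergence, and UI for uniformly integrable.

## II. Floating-Point Arithmetic and Data Models

Let $\mathbb F$ be the binary floating-point system with unit roundoff $u\le1/8$. As in [8], we ignore overflow and underflow, so the exponent range is unbounded. The map $\mathrm{fl}$ is RTN with ties to even. Put $\langle0\rangle=0$ and

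$$
\langle r\rangle=2^{\lfloor\log_2|r|\rfloor},\qquad h(r)=2u\langle r\rangle,\qquad \mathcal P=\{0\}\cup\{\pm2^e:e\in\mathbb Z\},\qquad d(r)=\operatorname{dist}(r,\mathcal P).
$$

A *binade* is an interval between consecutive points of $\mathcal P$. The spacing of $\mathbb F$ in the binade of $r$ is $h(r)$, and $u|r|\le h(r)\le2u|r|$. Let $Q_hr$ be the multiple of $h$ nearest to $r$, with $Q_0r=r$.

**Model 1 (Computation).** Put $z_k=x_ky_k$ and $s_k=z_1+\dots+z_k$. The computed sums and the error are

$$
\hat s_0=0,\qquad \hat s_k=\mathrm{fl}(\hat s_{k-1}+w_k),\qquad \Delta s=\hat s_n-s_n. \tag{2}
$$

Here $w_k=\mathrm{fl}(x_ky_k)$, as in [8], or $w_k=x_ky_k$, as in a fused multiply-add. We also allow either form with *stored inputs*, where $x_k$ and $y_k$ are first rounded to $\mathbb F$. In all four cases $|w_k-z_k|\le4u|z_k|$.

**Model 2 (Data).** The pairs $(x_k,y_k)$ are independent copies of $(x,y)$. The product $z=xy$ has a density $f$, mean $\mu$ and second moment $\tau<\infty$. One of the following holds.

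- **(D1)** $\mu>0$, and $f(r)\le F(|r|)$ for a nonincreasing $F$ on $(0,\infty)$ with $\int_0^\infty rF(r)\,dr<\infty$.
- **(D2)** $(x,y)$ and $(-x,y)$ have the same law.
- **(D3)** $\mu=0$, $\mathbb Ez^4<\infty$, and $f(r)-f(-r)$ has bounded variation on $(0,\infty)$. In this case we exclude stored inputs.

The case $\mu<0$ reduces to $\mu>0$ by a change of sign. The factors $x$ and $y$ may be dependent. If they are independent and $y\ne0$ almost surely, an envelope $F_x$ for the density of $x$ gives the envelope $F(r)=\mathbb E(F_x(r/|y|)/|y|)$. Thus (D1) and (D2) cover the four distributions $\mathcal U(0,1)$, $\mathcal N(1,1)$, $\mathcal U(-1,1)$ and $\mathcal N(0,1)$ on which (1) is tested in [8]. Some regularity is necessary: if $z=\pm1$ and $n\le1/u$, every addition is exact.

The sequence $\hat s_k$ is a Markov chain for the filtration $\mathcal F_k$ of the data. For $v\in\mathbb F$, define its step, local error and local bias by

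$$
\xi(v)=\mathrm{fl}(v+w)-v,\qquad \varepsilon(v)=\xi(v)-z,\qquad \beta(v)=\mathbb E\,\varepsilon(v).
$$

Since $v\in\mathbb F$, rounding $v+w$ changes it by at most $\min(|w|,u|v+w|)$. Hence

$$
|\xi(v)|\le3|z|,\qquad |\varepsilon(v)|\le u|v|+6u|z|. \tag{3}
$$

## III. General Rounding Error Analysis under Round to Nearest

We first prove four lemmas, and then turn to inner products and matrix products. Let $I(v)$ be the event $4|z|<d(v)$. On it, the addition stays in the binade of $v$.

**Lemma 1 (One addition inside a binade).** For every $v\in\mathbb F$:

(a) under (D1), $\mathbb E(|\xi(v)-Q_{h(v)}z|;I(v))\le Cu$;

(b) under (D2), $\mathbb E(\xi(v);I(v))=\mathbb E(\varepsilon(v);I(v))=0$;

(c) under (D3), $|\mathbb E(\varepsilon(v);I(v))|\le Cu^2v^2$.

*Proof.* Put $h=h(v)$. On $I(v)$, the step $\xi(v)$ is a multiple of $h$ nearest to $w$. Within a binade, $\mathrm{fl}$ commutes with reflection about any point of $\mathbb F$, because such a reflection preserves the parity of grid points.

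(a) The difference $|\xi(v)-Q_hz|$ is at most $h$ times the number of points $g\in h(\mathbb Z+\frac12)$ in the closed interval between $z$ and $w$. Such a point satisfies $|z-g|\le8u|g|$ and $|z|\ge|g|/2$. For a given $g$, this has probability at most $16u|g|F(|g|/2)$. By monotonicity,

$$
h|g|F(|g|/2)\le8\int_{|g|-h/4}^{|g|}rF(r/2)\,dr.
$$

Summing over $g$ proves (a).

(b) On $I(v)$ the step is an odd function of $w$, and $(z,w)$ has the law of $(-z,-w)$.

(c) On $I(v)$ we have $\varepsilon(v)=\phi(z)$, where $\phi$ is odd and $|\phi|\le h$. Consider a cell $[2jh,2(j+1)h]\subset(0,d(v)/4)$ with $j\ge1$. It has no power of two in its interior, and its midpoint lies in $\mathbb F$ and in $h\mathbb Z$. Both roundings therefore commute with reflection about the midpoint, so $\phi$ has integral zero over the cell. Hence $|\int_0^r\phi|\le4h^2$ for $0<r<d(v)/4$. Now integrate $\int_0^{d(v)/4}\phi(r)(f(r)-f(-r))\,dr$ by parts. ∎

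**Lemma 2 (Equidistribution).** Let $v\in\mathbb F$ vary so that $|v|\to\infty$ and $u|v|\to0$, and put $h=h(v)$. Then $\beta(v)=o(h)$ and $\mathbb E(z\varepsilon(v))=o(h)$. If also $d(v)\to\infty$, then $\mathbb E\varepsilon(v)^2\sim h^2/12$.

If a second addition, marked by primes, has $|v'|\to\infty$ and $u|v'|\to0$, and $(z,z')$ has a joint density, then $\mathbb E(\varepsilon(v)\varepsilon'(v'))=o(hh')$. The same conclusions hold for the errors $Q_hz-z$ as $h\to0$.

*Proof.* By (3), $|\varepsilon(v)|/h\le1+6|z|/|v|$. It therefore suffices to work on $|z|\le K$ for fixed $K$. The gaps of $\mathbb F$ in $[v-2K,v+2K]$ have lengths in $[h/2,2h]$. If $\mathrm{fl}(v+w)\ne\mathrm{fl}(v+z)$, then $v+z$ is within $4uK$ of the midpoint of a gap. This confines $z$ to a set of Lebesgue measure $O_K(u/h)=o(1)$, whose probability tends to zero.

We may thus replace $\varepsilon(v)/h$ by $e(z)$, where $e(r)=(\mathrm{fl}(v+r)-v-r)/h$. The function $e$ is bounded by $1$ and has mean zero over each gap. So its integral over any fixed interval tends to zero. Step functions are dense in $L^1$, so $\int_{-K}^Ke\varphi\to0$ for every integrable $\varphi$. Take $\varphi(r)=f(r)$ and $\varphi(r)=rf(r)$.

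If $d(v)\to\infty$, all these gaps have length $h$, and the argument applies to $e^2-1/12$. For two additions, use rectangles in place of intervals. The proof for $Q_h$ is the same. ∎

**Lemma 3 (Martingale bounds).** Let $N_k$ range over martingales with $N_0=0$ and $|N_k-N_{k-1}|\le C(1+|z_k|)$.

(a) If $p\in\{2,4\}$ and $\mathbb E|z|^p<\infty$, the variables $n^{-p/2}\max_{k\le n}|N_k|^p$ are UI.

(b) For fixed $c>0$ and all $\ell\ge1$, $\Pr(|N_k|\ge\ell+ck\text{ for some }k)=O(1/\ell)$.

*Proof.* (a) Split each increment according to whether $|z_k|\le K$, and recenter both parts conditionally. Burkholder's inequality [17] gives $\|\max_kN_k^2\|_{p/2}\le C_p\sum_k\|N_k-N_{k-1}\|_p^2$ for every martingale starting at zero and every $p\ge2$. So the maximum of the first part is $O_K(\sqrt n)$ in $L^{2p}$. The maximum of the second has $L^p$ norm at most $C\sqrt n\,\|(1+|z|)1_{|z|>K}\|_p$. Let $K\to\infty$.

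(b) For positive nondecreasing $b_k$, Chow's inequality [18] bounds $\Pr(|N_k|\ge b_k\text{ for some }k)$ by $\sum_k\mathbb E(N_k-N_{k-1})^2/b_k^2$. Take $b_k=\ell+ck$. ∎

**Lemma 4 (Displacement for symmetric data).** Assume (D2), and start the chain at any $v_0\in\mathbb F$. For all $n$ and $u$, and every stopping time $\sigma\le n$, we have $\mathbb E(\hat s_\sigma-v_0)^2\le Cn$.

*Proof.* Given a compact interval $J$, let $G$ vanish on $J$ and increase away from $J$ with slope $|G'(r)|=\min(d(r),\operatorname{dist}(r,J))$. Then $G'$ is $1$-Lipschitz.

Every interval of length $\ell$ contains an open interval of length $\ell/8$ that misses $\mathcal P$. Indeed, at least half of it lies on one side of zero, and the outer half of that part has at most one point of $\mathcal P$ in its interior. Hence

$$
\operatorname{dist}(r,J)^2/256\le G(r)\le\operatorname{dist}(r,J)^2/2.
$$

By Lemma 1(b) and (3), with $\xi=\xi(v)$,

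$$
\mathbb EG(v+\xi)-G(v)\le d(v)\,\mathbb E(|\xi|;4|z|\ge d(v))+\tfrac12\mathbb E\xi^2\le17\,\mathbb E(z^2;\xi\ne0). \tag{4}
$$

Take $J=\{v_0\}$ and sum up to time $\sigma$. ∎

### A. Rounding Error Analysis for Inner Products

Under (D1), the accumulator advances on a grid of spacing $h$ at the mean rate $\mu_h=\mathbb E(Q_hz)$, up to $O(u)$. Note that $|\mu_h-\mu|\le h/2$. Put

$$
r_*=\inf\{r>0:\mu_{2\langle r\rangle}\le0\}\in(0,\infty],\qquad \theta_*=\int_0^{r_*}\frac{dr}{\mu_{2\langle r\rangle}}.
$$

For $0\le t<\theta_*$, define the piecewise linear path $X$, its grid spacing $H$, and the bias $E_n$ by

$$
\int_0^{X(t)}\frac{dr}{\mu_{2\langle r\rangle}}=t,\qquad H(t)=2\langle X(t)\rangle,\qquad E_n=\frac{X(nu)}u-n\mu. \tag{5}
$$

The functions $X$ and $H$ depend only on the law of $z$.

**Theorem 1 (Inner products with nonzero mean).** Assume (D1) and one of the following.

(a) $nu\to0$. In this case put $\rho=n\mu/\langle n\mu\rangle\in[1,2)$ and

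$$
V_n=\Phi(\rho)\,\mu^2n^3u^2,\qquad \Phi(\rho)=\frac{7\rho-6}{21\rho^3}. \tag{6}
$$

(b) $nu\to\theta\in(0,\theta_*)$ and $X(\theta)\notin\mathcal P$. In this case put

$$
V_n=\frac1u\int_0^\theta\mathbb V\!\left(\frac{\mu_{H(\theta)}}{\mu_{H(t)}}Q_{H(t)}z-z\right)dt. \tag{7}
$$

Then

$$
\mathbb E(\Delta s)=E_n+o(\sqrt{V_n}),\qquad \mathbb V(\Delta s)\sim V_n,\qquad \frac{\Delta s-E_n}{\sqrt{V_n}}\Rightarrow\mathcal N(0,1). \tag{8}
$$

*Proof.* See Appendix A. ∎

The function $\Phi$ has minimum $1/21$ at $\rho=1$ and maximum $49/729$ at $\rho=9/7$. So the ratio of the true variance to (1) has no limit. Asymptotically, it sweeps the interval $[6/7,98/81]$ each time $n$ doubles.

For zero mean, the binades visited by the accumulator remain random in the limit. Let $W$ be a standard Brownian motion, and put

$$
J_\rho=\frac1{3\rho^2}\int_0^1\langle\rho W_t\rangle^2dt,\qquad \Psi(\rho)=\mathbb EJ_\rho. \tag{9}
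$$

**Theorem 2 (Inner products with zero mean).** Assume either (D2) and $nu^2\to0$, or (D3) and $nu\to0$. Put $\rho=\sqrt{n\tau}/\langle\sqrt{n\tau}\rangle$ and $V_n=\Psi(\rho)\,\tau n^2u^2$. Then

$$
\mathbb E(\Delta s)=o(\sqrt{V_n}),\qquad \mathbb V(\Delta s)\sim V_n.
$$

If $\rho\to\rho_0$, then $\Delta s/(nu\sqrt\tau)\Rightarrow\sqrt{J_{\rho_0}}\,N$, where $N\sim\mathcal N(0,1)$ is independent of $W$. With $\chi_j=\pi j/\ln2$,

$$
\Psi(\rho)=\frac1{4\sqrt\pi\ln2}\sum_{j\in\mathbb Z}\frac{(-1)^j\,\Gamma(\frac32+i\chi_j)}{(1+i\chi_j)(2+i\chi_j)}\rho^{2i\chi_j},\qquad |16\ln2\cdot\Psi(\rho)-1|<0.002. \tag{10}
$$

*Proof.* See Appendix B. ∎

The true variance thus exceeds (1) by about $8.2\%$. Both theorems also hold if the error is measured against the exact inner product of the stored inputs. That change has $L^2$ norm $O(nu)$ under (D1) and $O(\sqrt n\,u)$ under (D2), which is $o(\sqrt{V_n})$.

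The Chebyshev bound in [8, Corollary 1] costs a factor $\delta^{-1/2}$ at failure probability $\delta$. The limit distributions reduce this to a logarithm.

**Corollary 1 (Probabilistic bounds).** Fix $0<\delta<1$. In the settings of Theorems 1 and 2, respectively,

$$
|\Delta s-E_n|\le\sqrt{2V_n\ln(2/\delta)},\qquad |\Delta s|\le\tfrac12nu\sqrt\tau\,\ln(4/\delta)
$$

hold with probability at least $1-\delta-o(1)$.

*Proof.* The first is the Gaussian tail bound. For the second, we use the Cameron–Martin formula $\mathbb E\exp(\frac{b^2}2\int_0^1W_t^2dt)=(\cos b)^{-1/2}$, valid for $|b|<\pi/2$. Since $J_\rho\le\frac13\int_0^1W_t^2dt$,

$$
\mathbb Ee^{2\sqrt{J_\rho}N}=\mathbb Ee^{2J_\rho}\le\big(\cos(2/\sqrt3)\big)^{-1/2}<2.
$$

So $\Pr(|\sqrt{J_\rho}N|\ge\alpha)\le4e^{-2\alpha}$ for every $\rho$. Apply Theorem 2 along subsequences on which $\rho$ converges. ∎

The next result shows what happens beyond the scales $u^{-1}$ and $u^{-2}$.

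**Theorem 3 (Saturation).** Under (D1), if $nu\to\infty$, then $\Delta s=-n\mu+o_2(n)$. Under (D2), if $nu^2\to\infty$, then $\Delta s=-s_n+o_2(\sqrt n)$, and so $\mathbb V(\Delta s)\sim n\tau=o(n^2u^2)$.

*Proof.* See Appendix C. ∎

### B. Rounding Error Analysis for Matrix-Vector and Matrix-Matrix Products

Entries in one column of a matrix product share data, so their errors are dependent. They are nevertheless asymptotically uncorrelated. The matrix-vector product is the case $p=1$ below.

**Theorem 4 (Matrix products).** Let $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf B\in\mathbb R^{n\times p}$ be independent, each with i.i.d. entries, and let $a_{11}$ have a density. Suppose that Theorem 1(a) or Theorem 2 applies to $(x,y)=(a_{11},b_{11})$. If each entry of $\mathbf C=\mathbf{AB}$ is computed by (2), then

$$
\frac1p\,\mathbb E(\Delta\mathbf C\,\Delta\mathbf C^T)=V_n\mathbf I+(\mathbb E\Delta s)^2\,\mathbf 1\mathbf 1^T+o(V_n), \tag{11}
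$$

where $\mathbf 1$ is the all-ones vector. The remainder is entrywise, and uniform in $m$ and $p$.

*Proof.* The columns of $\Delta\mathbf C$ have the same law. It suffices to show that two different errors in one column have covariance $o(V_n)$. Their summands have the form $(z,z')=(ab,a'b)$. Since $b\ne0$ almost surely, this pair has a joint density.

In the setting of Theorem 1(a), use the representation (17) of Appendix A for both errors. Terms with different indices are independent. Terms with the same index have covariance $o(n^2u^2)$, uniformly, by Lemma 2.

In the setting of Theorem 2, use (23) of Appendix B. The covariance of the two martingales is the expected sum of the conditional covariances of their increments. Each of these is at most $Cu^2(1+S)(1+S')$ in absolute value, where $S,S'$ are the running maxima defined there. Lemma 2 and (22) show that their sum is $o(n^2u^2)$ in probability. The same holds in mean, because $(1+S)(1+S')/n$ is UI. ∎

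## IV. Specific Rounding Error Analysis for Uniform Matrices

We now evaluate the bias for the standard test distribution $\mathcal U(0,1)$.

**Corollary 2 (Uniform entries).** Let $x,y\sim\mathcal U(0,1)$ be independent, and let $nu\to0$. With $V_n$ given by (6) for $\mu=1/4$,

$$
E_n\sim-\frac{V_n}2\ln\frac1{nu},\qquad \mathbb E(\Delta s^2)\sim V_n+\frac{V_n^2}4\ln^2\frac1{nu}. \tag{12}
$$

*Proof.* On $(0,1)$ we have $\Pr(z>r)=1-r+r\ln r$, whose second derivative is $1/r$. For a power of two $h\le1$, the sum $\mu_h=h\sum_{j\ge0}\Pr(z>(j+\frac12)h)$ is the midpoint rule for $\mu=\int_0^1\Pr(z>r)\,dr$.

The error of this rule on $[0,h]$ is $h^2(\frac14-\frac12\ln2)$. On $[jh,(j+1)h]$ with $1\le j<1/h$, it lies between $-h^2/(24j)$ and $-h^2/(24(j+1))$. Hence

$$
\mu_h-\mu=-\frac{h^2}{24}\ln\frac1h+O(h^2).
$$

By (5), $E_n=\int_0^{X(nu)/u}(\mu_{h(r)}-\mu)/\mu_{h(r)}\,dr$. Here $X(nu)/u\sim n\mu$ and $\ln(1/h(r))=\ln(1/(nu))+O(1+|\ln(n/r)|)$. Since $V_n=(12\mu)^{-1}\int_0^{n\mu}h(r)^2dr$, the first formula follows. The second follows from (8). ∎

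The bias dominates exactly when $n^{3/2}u\ln(1/(nu))\to\infty$. This includes $n\asymp u^{-\alpha}$ for every $2/3\le\alpha<1$. In that range, (1) underestimates the MSE by an unbounded factor, although the worst-case bound $nu$ still tends to zero. The matrix (11) is then dominated by its rank-one term.

The bias depends on the shape of the density. For plain summation, with $y=1$ and $x\sim\mathcal U(0,1)$, every power of two $h\le1$ gives $\mu_h=1/2$ and $\mathbb V(Q_hz-z)=h^2/12$. So $\theta_*=2$ and $E_n=0$, and (7) is asymptotic to (6).

## V. Comparison and Discussion

The table compares leading terms. The symbol $\nu$ is the fitted coefficient of [10], whose formula we specialize to sequential summation.

| Quantity | Fang and Chen [8] | Sao et al. [10] | Actual RTN |
|---|---|---|---|
| $\mathbb V(\Delta s)/(\mu^2n^3u^2)$ in Theorem 1(a) | $1/18$ | $\nu/3$ | $\Phi(\rho)\in[1/21,\,49/729]$ |
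| $\mathbb V(\Delta s)/(\tau n^2u^2)$ in Theorem 2 | $1/12$ | $\nu/2$ | $\Psi(\rho)\approx0.090$ |
| Bias in Corollary 2 | $0$ | $0$ | $-\frac12V_n\ln(1/(nu))$ |

For nonzero mean, no constant $\nu$ is asymptotically correct, since it would have to vary between $1/7$ and $49/243$. For zero mean, Theorem 2 proves that the classical value $\nu=1/(8\ln2)$ is correct to within $0.2\%$, with no calibration.

Our results are asymptotic. We give no convergence rates and report no simulations. We do not treat the transition $nu^2\to c>0$ under (D2), or dimensions beyond $nu\to0$ under (D3). Under (D1), we leave out finite $\theta\ge\theta_*$ and the isolated values with $X(\theta)\in\mathcal P$.

## VI. Conclusions

We have determined the expectation, variance and limit distribution of the rounding error of a random inner product under deterministic RTN, with no assumption on the individual errors. The growth exponents of the variance in [8] are confirmed below the stagnation scales. Its constants are replaced by explicit log-periodic functions, and its zero expectation by a bias that can dominate the MSE. The results extend to matrix-vector and matrix-matrix products.

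## Appendix A: Proof of Theorem 1

Put $\eta=nu$, so that $\eta\to\theta$, with $\theta=0$ in case (a). Let $\bar s_k=X(ku)/u$ and $h_k=h(\bar s_k)=H(ku)$. Let $R=(1+c)\bar s_n$. If $\theta>0$, take $c$ so small that $[X(\theta),(1+c)X(\theta)]$ misses $\mathcal P$; then $h(R)=H(\theta)$ and $d(R)\to\infty$.

In both cases $R\asymp n$ and $h(R)\le C\eta$. Also $c\le\mu_h\le C$ for all powers of two $h\le h(R)$. Define

$$
\zeta=\min\{k:|\hat s_k|>R\},\qquad \bar n=\min(n,\zeta),\qquad \psi_i(r)=\mathbb E((1+|z|)^i;4|z|\ge r).
$$

Since $\tau<\infty$, we have $\sum_{j\ge0}\psi_1(j)<\infty$, and $\psi_2(r)\to0$ as $r\to\infty$.

**Step 1: Occupation times.** We claim that the number of $k<\bar n$ with $\hat s_k$ in a given unit interval has $L^2$ norm at most $C$. In this step the chain may start anywhere in $\mathbb F\cap[-R,R]$. We write $N_k$ for its martingale part, to which Lemma 3 applies.

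By (3) and Lemma 1(a),

$$
|\mathbb E\xi(v)-\mu|\le u|v|+Cu,\qquad |\mathbb E\xi(v)-\mu_{h(v)}|\le Cu+C\psi_1(d(v)).
$$

So there are constants $c_1,K>0$ such that $\mathbb E\xi(v)\ge c_1$ for $|v|\le R$, except on the intervals $[a-K,a+K]$ with $a\in\mathcal P$ and $c_1/u\le|a|\le R$. Call these intervals exceptional. If $\theta=0$ there are none. If $\theta>0$ there are boundedly many, at mutual distances at least $c/u$.

Let $\mathcal V$ be the number of visits to exceptional intervals before $\bar n$. We first show that $\mathbb E\mathcal V\le C$ when $\theta>0$.

The gaps of $\mathbb F$ near such a point $a$ have lengths in $[c_1,H(\theta)]$. Since $\mu_{H(\theta)}>0$, we have $\Pr(z>H(\theta)/2)>0$, and hence $\Pr(w>H(\theta)/2)\ge c$. Each such $w$ moves the chain up by at least one gap. So for fixed $K'$, a chain started in $[a-K,a+K]$ passes $a+K+K'$ within a bounded number of steps, with probability bounded below.

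Restart the chain at that moment, and consider its first return to $(-\infty,a+K]$ before $\bar n$. There are two cases.

- If no exceptional interval is visited before the return, then $N_k\le-K'-c_1k$ at the return time. This has probability at most $C/K'$ by Lemma 3(b).
- Otherwise, $N$ falls by at least $c/u-C$ between the last such visit and the return. This has probability $O(nu^2)=o(1)$ by Doob's inequality.

For large fixed $K'$, the return probability is at most $1/2$. By the strong Markov property, the number of visits to each exceptional interval has a uniform geometric tail. Thus $\mathbb E\mathcal V\le C$.

For $k\le\bar n$ we have $\hat s_k-\hat s_0\ge N_k+c_1k-C\mathcal V$. Suppose that $\hat s_k\le\hat s_0+1$ for some $k$ with $\ell\le k<\bar n$. Then either $C\mathcal V+1>c_1\ell/4$, or $N_k\le-c_1\ell/4-c_1k/2$. By Markov's inequality and Lemma 3(b), this has probability at most $1/2$ for a large constant $\ell$. The number of visits to a unit interval therefore has a uniform geometric tail, which proves the claim.

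For each integer $j\ge0$, at most $C\log n$ intervals $[i,i+1)$, $i\in\mathbb Z$, meet $[-R,R]$ and have $\lfloor\inf d\rfloor=j$. Minkowski's inequality gives, for nonincreasing $\varphi\ge0$,

$$
\Big\|\sum_{k<\bar n}\varphi(d(\hat s_k))\Big\|_2\le C\log n\sum_{j\ge0}\varphi(j). \tag{13}
$$

**Step 2: A change of scale.** From now on $\hat s_0=0$. Define

$$
T(r)=\int_0^r\frac{dr'}{\mu_{\min(h(r'),h(R))}},\qquad D(r)=r-\mu T(r),\qquad g_h(z)=\frac\mu{\mu_h}Q_hz-z.
$$

Then $c\le T'\le C$, $T(\bar s_k)=k$ for $k\le n$, and $D(\bar s_n)=E_n$. Also $\|D'\|_\infty\le C\eta$. If $\theta=0$, Lemma 2 improves this to $\|D'\|_\infty=o(\eta)$. For the spacings $h\le h(R)$, we have $\mathbb Eg_h(z)=0$ and $|g_h(z)|\le C\eta(1+|z|)$.

Consider

$$
Y_k=\mu T(\hat s_k)-s_k=\hat s_k-s_k-D(\hat s_k).
$$

From a state $v$ with $|v|\le R$, its increment is $\gamma=\varepsilon(v)-D(v+\xi(v))+D(v)$. Thus $|\gamma|\le C\eta(1+|z|)$.

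On $I(v)$, the function $T$ is linear between $v$ and $v+\xi(v)$. With $h=h(v)$, we get on this event

$$
\gamma-g_h(z)=\frac\mu{\mu_h}\big(\xi(v)-Q_hz\big),\qquad |\xi(v)-Q_hz|\le h+4u|z|\le2h.
$$

Lemma 1(a) now gives

$$
\mathbb E|\gamma-g_h(z)|\le Cu+C\eta\,\psi_1(d(v)),\qquad \mathbb E(\gamma-g_h(z))^2\le Cu\eta+C\eta^2\psi_2(d(v)).
$$

Sum the differences $\gamma-g_h(z)$ along the stopped chain, and split the sum into its predictable and martingale parts. By (13), the total variation of the predictable part is $O(\eta\log n)$ in $L^2$. For every fixed $K\ge1$, (13) bounds the variance of the martingale part by $C\eta^2(1+n\psi_2(K)+K\log n)$. This variance is therefore $o(n\eta^2)$. By Doob's inequality,

$$
\max_{k\le\bar n}\Big|Y_k-\sum_{j=1}^kg_{h(\hat s_{j-1})}(z_j)\Big|=o_2(\eta\sqrt n). \tag{14}
$$

**Step 3: Reduction to independent summands.** Let $Z=\max_{k\le\bar n}|\hat s_k-\bar s_k|$. We have the identity

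$$
\mu\big(T(\hat s_k)-T(\bar s_k)\big)=Y_k+s_k-k\mu. \tag{15}
$$

With (14) and Lemma 3(a), it shows that $Z^2/n$ is UI. So the event $\mathcal B=\{Z>c_2n\}$ has probability $o(1/n)$ for every fixed $c_2>0$. Choose $c_2$ so small that, outside $\mathcal B$, we have $\zeta>n$ and, if $\theta>0$, the points $\hat s_n$ and $\bar s_n$ share a binade.

For $k<\bar n$ we have $h(\hat s_k)=h_k$ unless $d(\bar s_k)\le Z$. There are at most $C(1+Z)\log n$ such indices. Replace $h(\hat s_{j-1})$ by $h_{j-1}$ in the sum in (14), and extend the sum from $\bar n$ to $n$. The change is a sum of martingale differences with variance at most $C\eta^2(\sqrt n\log n+n\Pr(\mathcal B))$. Hence

$$
Y_{\bar n}=\sum_{j=1}^ng_{h_{j-1}}(z_j)+o_2(\eta\sqrt n). \tag{16}
$$

Define independent centered variables by

$$
U_j=g_{h_{j-1}}(z_j)\quad(\theta=0),\qquad U_j=\mu_{H(\theta)}\Big(\frac{Q_{h_{j-1}}z_j}{\mu_{h_{j-1}}}-1\Big)-(z_j-\mu)\quad(\theta>0).
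$$

In both cases $|U_j|\le C\eta(1+|z_j|)$. We claim that

$$
\Delta s=E_n+\sum_{j=1}^nU_j+o_2(\eta\sqrt n). \tag{17}
$$

First work outside $\mathcal B$. If $\theta=0$, then $\Delta s-E_n=Y_n+D(\hat s_n)-D(\bar s_n)$, and $|D(\hat s_n)-D(\bar s_n)|\le o(\eta)Z$. If $\theta>0$, then $T$ is linear between $\hat s_n$ and $\bar s_n$, and (15) gives

$$
\Delta s-E_n=\frac{\mu_{H(\theta)}}\mu(Y_n+s_n-n\mu)-(s_n-n\mu).
$$

In both cases, (16) yields (17) outside $\mathcal B$.

On $\mathcal B$, use $|E_n|\le C\eta n$ and the worst-case bound

$$
|\Delta s|\le\big((1+4u)(1+u)^n-1\big)\sum_k|z_k|\le C\eta\Big(n+\Big|\sum_k(|z_k|-\mathbb E|z|)\Big|\Big).
$$

Since $\Pr(\mathcal B)=o(1/n)$, Lemma 3(a) shows that $\Delta s\,1_{\mathcal B}$, $E_n1_{\mathcal B}$ and $1_{\mathcal B}\sum_jU_j$ are all $o_2(\eta\sqrt n)$. This proves (17).

**Step 4: Variance and limit distribution.** Let $\theta=0$. Lemma 2 gives $g_h(z)=Q_hz-z+o_2(h)$ and $\mathbb V(g_h(z))\sim h^2/12$ as $h\to0$. The increments of $\bar s_k$ tend to $\mu$ uniformly, so

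$$
\sum_j\mathbb V(U_j)\sim\frac{u^2}3\sum_{k<n}\langle\bar s_k\rangle^2\sim\frac{u^2}{3\mu}\int_0^{n\mu}\langle r\rangle^2dr=\frac{u^2}{3\mu}\langle n\mu\rangle^3\Big(\frac17+\rho-1\Big).
$$

The last expression equals (6).

If $\theta>0$, then $u\sum_j\mathbb V(U_j)$ is a Riemann sum for the integral in (7). The integrand is bounded and almost everywhere continuous. It is positive, because $z$ has a density and $Q_hz$ is discrete.

In both cases $\sum_j\mathbb V(U_j)\sim V_n\asymp n\eta^2$. The bound on $|U_j|$ gives Lindeberg's condition, and (8) follows from (17). ∎

## Appendix B: Proof of Theorem 2

Put $\kappa=0$ under (D2) and $\kappa=1$ under (D3). Let $R=c_*/u$, where $c_*$ is a small constant chosen in Step 1. Define $\zeta$ and $\bar n$ from this $R$ as in Appendix A. Put $q(r)=(1+|r|)(1+d(r))^{-3/2}$ and

$$
S=\max_{k\le\bar n}|\hat s_k|,\qquad L=\sum_{k<\bar n}q(\hat s_k),\qquad A=\frac1u\sum_{k<\bar n}|\beta(\hat s_k)|.
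$$

The main task is to show that the accumulated bias $uA$ is $o_2(nu)$.

On $I(v)$ we use Lemma 1. On its complement we use (3), Chebyshev's inequality and $d(v)\le|v|$. This gives

$$
|\beta(v)|\le Cu\frac{1+|v|}{(1+d(v))^2}+C\kappa u^2v^2, \tag{18}
$$

and hence $A\le CL+C\kappa nuS^2$.

Under (D3), let $\bar S=\max_{k\le n}|\hat s_k|$ for the chain started at $v_0$. Summing (3) and using $nu\le1/2$, we get

$$
\bar S\le2|v_0|+2\max_{k\le n}|s_k|+12u\sum_{k\le n}|z_k|. \tag{19}
$$

Thus $\mathbb E\bar S^2\le C(n+v_0^2)$. For $v_0=0$, Lemma 3(a) shows that $\bar S^4/n^2$ is UI.

**Step 1: Time spent near powers of two.** We claim that, for every start $v_0\in\mathbb F\cap[-R,R]$,

$$
\mathbb E(L+A)\le C\big(n+\sqrt n\,|v_0|+\kappa v_0^2\big). \tag{20}
$$

Let $G''=q$, with $G(v_0)=G'(v_0)=0$. For $e\ge0$, the integral of $q$ over $[2^e,2^{e+1}]$ is at most $C2^e$. So $|G'(r)|\le C(1+|r|+|v_0|)$. Also $q(r')\ge cq(r)$ when $|r-r'|\le1$. Taylor's formula gives

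$$
G(v+\xi)-G(v)\ge G'(v)\xi+cq(v)\min(\xi^2,1).
$$

For $|v|\le R$, (3) gives $|\xi(v)|\ge|z|/4-c_*$. So $\mathbb E\min(\xi(v)^2,1)\ge c$, uniformly in all small $c_*$. Moreover $\mathbb E\xi(v)=\beta(v)$, and (18) gives

$$
|G'(v)\beta(v)|\le C(u+c_*)\big(q(v)+\kappa uv^2\big),
$$

with $C$ independent of $c_*$. Fixing $c_*$ small enough, we obtain

$$
\mathbb EG(v+\xi(v))-G(v)\ge cq(v)-C\kappa uv^2.
$$

Summing up to $\bar n$ gives $c\,\mathbb EL\le\mathbb EG(\hat s_{\bar n})+C\kappa nu\,\mathbb ES^2$. Finally, $G(r)\le C(1+|v_0|+|r-v_0|)|r-v_0|$. So (20) follows from Lemma 4 under (D2), and from (19) under (D3).

**Step 2: Second moments.** From now on $v_0=0$. Put $\Xi=n+\sqrt nS+\kappa S^2$. For nonnegative terms, $(\sum_ka_k)^2\le2\sum_ka_k\sum_{j\ge k}a_j$. Apply this to $L$ and to $A$, condition the inner sum on $\mathcal F_k$, and use (20) with the Markov property. We get

$$
\mathbb EL^2\le C\,\mathbb E(L\,\Xi),\qquad \mathbb EA^2\le C\,\mathbb E(A\,\Xi). \tag{21}
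$$

For fixed $n$ and $u$, both $L$ and $A$ are bounded. So the Cauchy–Schwarz inequality gives $\|L\|_2+\|A\|_2\le C\|\Xi\|_2$.

Let $N_k$ be the martingale part of the stopped chain, so that $S\le\max_{k\le n}|N_k|+uA$. Under (D2) it follows that

$$
\|S\|_2\le C\sqrt n+Cu\big(n+\sqrt n\,\|S\|_2\big).
$$

Since $u\sqrt n\to0$, we get $\|S\|_2\le C\sqrt n$, and then $uA=o_2(\sqrt n)$. By Lemma 3(a), $S^2/n$ is UI. Under (D3) we use (19) instead. In both cases,

$$
\Xi^2/n^2\text{ is UI},\qquad \|L\|_2+\|A\|_2\le Cn,\qquad \Pr(\zeta\le n)=o(n/R^2)=o(nu^2).
$$

**Step 3: The bias is negligible.** Let $M_k$ be the martingale part of the error $\hat s_k-s_k$ stopped at $\zeta$. By (3), $\mathbb EM_n^2\le Cnu^2\,\mathbb E(1+S)^2\le Cn^2u^2$. Hence

$$
\max_{k\le\bar n}|\hat s_k-s_k|\le\max_{k\le n}|M_k|+uA=o_2(\sqrt n).
$$

It suffices to argue along subsequences on which $\rho\to\rho_0\in[1,2]$. Put $\lambda=\langle\sqrt{n\tau}\rangle$. Donsker's theorem gives $\hat s_{\lfloor nt\rfloor}/\lambda\Rightarrow\rho_0W_t$ as processes on $[0,1]$. The set $\mathcal P$ is closed, has measure zero, and satisfies $\lambda\mathcal P=\mathcal P$. The limit process spends zero time in it. So for every fixed $K$,

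$$
\frac1n\#\{k<n:d(\hat s_k)\le K\}\to0\quad\text{in probability}. \tag{22}
$$

Fix $\delta>0$. By Lemma 2, there is $K$ such that $|\beta(v)|\le\delta u|v|$ whenever $K\le|v|\le1/(Ku)$. Combine this with (18) and $\min(a,b)\le a^{1/4}b^{3/4}$. On the event $S\le1/(Ku)$, whose probability tends to one,

$$
A\le C\delta^{1/4}L+C\kappa nuS^2+C(1+K)\,\#\{k<n:|\hat s_k|<K\}.
$$

By (22), and since $\delta$ is arbitrary, $A/n\to0$ in probability. The product $A\Xi/n^2$ is UI, because $A/n$ is bounded in $L^2$ and $\Xi^2/n^2$ is UI. So (21) gives $\mathbb EA^2=o(n^2)$.

It remains to bound the error committed after time $\zeta$.

- Under (D2), Lemma 4 and the strong Markov property bound its second moment by $Cn\Pr(\zeta\le n)=o(n^2u^2)$.
- Under (D3), it is at most $nu\,(\bar S+\frac6n\sum_k|z_k|)1_{\bar S>R}$ in absolute value. Here $\mathbb E(\bar S^2;\bar S>R)\le Cn^2/R^2\to0$, and the squares of the averages $\frac1n\sum_k|z_k|$ are UI.

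In both cases,

$$
\Delta s=M_n+o_2(nu). \tag{23}
$$

In particular $\mathbb E(\Delta s)=o(nu)$.

**Step 4: The martingale limit.** Put

$$
a_k=\frac{\max(1,\langle\hat s_{\min(k,\zeta)}\rangle)}\lambda,\qquad \omega_k=\frac{\sqrt3\,(M_k-M_{k-1})}{u\lambda a_{k-1}}.
$$

By (3), $|\omega_k|\le C(1+|z_k|)$. Lemma 2, (22) and the convergence $uS\to0$ in probability give

$$
\frac1n\sum_{k\le n}\Big(|\mathbb E(\omega_k^2\mid\mathcal F_{k-1})-1|+|\mathbb E(\omega_kz_k\mid\mathcal F_{k-1})|\Big)\to0\quad\text{in probability}. \tag{24}
$$

We use the martingale functional central limit theorem [19, Theorem VIII.3.33]. It applies to a vector martingale difference array that satisfies Lindeberg's condition and whose conditional covariances, summed up to index $nt$, tend in probability to $t\mathbf I$ for each $t$. The partial sums then converge weakly to a standard Brownian motion. Applied to $(z_k/\sqrt{n\tau},\,\omega_k/\sqrt n)$, it yields

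$$
\Big(\hat s_{\lfloor nt\rfloor}/\lambda,\ n^{-1/2}\sum_{k\le nt}\omega_k\Big)\Rightarrow(\rho_0W_t,\,W_t'),
$$

where $W$ and $W'$ are independent Brownian motions. We claim that

$$
\frac{\sqrt3\,M_n}{u\lambda\sqrt n}=\frac1{\sqrt n}\sum_{k\le n}a_{k-1}\omega_k\Rightarrow\int_0^1\langle\rho_0W_t\rangle\,dW_t'. \tag{25}
$$

Divide $[0,1]$ into $\ell$ equal intervals, and freeze $a_k$ at the start of each. The function $\langle\cdot\rangle$ is continuous at zero and outside $\mathcal P$. So the frozen sum converges to the frozen integral, by the continuous mapping theorem.

The variable $\max_{k\le n}a_k^2\le C(1+S)^2/n$ is UI. Hence the mean square difference between the sum and its frozen version has upper limit at most

$$
C\,\mathbb E\int_0^1\big(\langle\rho_0W_t\rangle-\langle\rho_0W_{\lfloor\ell t\rfloor/\ell}\rangle\big)^2dt.
$$

This also bounds the mean square difference between the two integrals. It tends to zero as $\ell\to\infty$ by dominated convergence, which proves (25).

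By (24) and the same uniform integrability, the second moment of the sum in (25) tends to $\mathbb E\int_0^1\langle\rho_0W_t\rangle^2dt$. Given $W$, the limit in (25) is a centered Gaussian with variance $3\rho_0^2J_{\rho_0}$. Now $\lambda=\sqrt{n\tau}/\rho$, and $\Psi$ is positive and, by dominated convergence, continuous. So (23) gives the stated variance and limit distribution.

**Step 5: Evaluation of $\Psi$.** We have $\langle r\rangle^2=r^24^{-\{\log_2|r|\}}$, where braces denote the fractional part. So $\Psi$ is a continuous $1$-periodic function of $\log_2\rho$. By Fubini's theorem, its $j$th Fourier coefficient is

$$
\frac13\int_0^14^{-r}e^{-2\pi ijr}dr\cdot\int_0^1\mathbb E|W_t|^{2+2i\chi_j}dt=\frac1{8\ln2\,(1+i\chi_j)}\cdot\frac{2^{1+i\chi_j}\,\Gamma(\frac32+i\chi_j)}{\sqrt\pi\,(2+i\chi_j)}.
$$

Here $2^{i\chi_j}=(-1)^j$, and the coefficient with $j=0$ is $1/(16\ln2)$. Since $|\Gamma(\frac32+i\chi)|^2=\pi(\frac14+\chi^2)/\cosh(\pi\chi)$, the series converges absolutely, and

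$$
|16\ln2\cdot\Psi(\rho)-1|\le8\sqrt2\sum_{j\ge1}\frac{e^{-\pi\chi_j/2}}{\sqrt{4+\chi_j^2}}<0.002.
$$

This proves (10). ∎

## Appendix C: Proof of Theorem 3

Both gaps of $\mathbb F$ adjacent to $v\ne0$ have length at least $u|v|$. So $\xi(v)\ne0$ requires $|w|\ge u|v|/2$, and hence $|z|\ge u|v|/3$. Fix $K>0$, and put $\tau_K=\mathbb E(z^2;|z|\ge K/3)$.

Under (D1), consider the last $k\le n$ with $|\hat s_k|\le K/u$. By (3),

$$
|\hat s_n|\le\frac Ku+3\max_{k\le n}|z_k|+3\sum_{k\le n}|z_k|1_{|z_k|\ge K/3}.
$$

Thus $\|\hat s_n\|_2\le K/u+3\sqrt{n\tau}+3n\sqrt{\tau_K}$. Let $nu\to\infty$ and then $K\to\infty$. This gives $\hat s_n=o_2(n)$, while $s_n=n\mu+o_2(n)$.

Under (D2), use the function $G$ of Lemma 4 with $J=[-2K/u,2K/u]$. If $|v|>K/u$, then (4) bounds the expected increment of $G$ by $17\tau_K$. If $|v|\le K/u$, the same bound follows from $G(v+\xi)\le\frac12\xi^21_{|\xi|\ge K/u}$. Hence $\mathbb EG(\hat s_n)\le17n\tau_K$, and

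$$
\mathbb E\hat s_n^2\le8K^2/u^2+Cn\tau_K.
$$

Let $nu^2\to\infty$ and then $K\to\infty$. This gives $\hat s_n=o_2(\sqrt n)$. ∎
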